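# Resolving Unidentifiability in Inverse Reinforcement Learning with the Fewest Experiments

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Inverse Reinforcement Learning (IRL) when the learner designs the transition dynamics in which an agent is observed. Amin and Singh showed that $O(\log(d/\epsilon))$ such experiments identify a reward on $d$ states to accuracy $\epsilon$. We first remove the dependence on $d$. With $k$ actions, a deterministic learner needs only $\lceil\log_k(400/\epsilon)\rceil+4$ experiments, and every learner needs at least $(1-2/d)\log_k(1/\epsilon)-1$. We then allow the agent to take any action within a tolerance $\eta$ of the best one. The optimal number of experiments becomes
$$\max\left\{\log_k\frac1\epsilon,\ \log_2\frac{\log d}{\log(1/\eta)}\right\}$$
up to an absolute additive constant, provided $d\ge\log_k(1/\epsilon)$ and $\eta\le\min\{c_0\epsilon^3,1-\gamma\}$. Here $\gamma$ is the discount factor and $c_0$ is an absolute constant. Finally, we show that the bound for optimal agents still holds when the learner can only slightly perturb a given Markov chain, or sees only one trajectory of length $d$ per experiment.

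## 1 Introduction

In inverse reinforcement learning, a learner watches an agent act in a Markov decision process and tries to recover the reward that the agent is maximizing [15]. A single environment rarely determines this reward. Amin and Singh [3] therefore let the learner place the agent in a sequence of environments of its own design. Their identification theorem (Theorem 4 of [3]) recovers a reward on $d$ states to accuracy $\epsilon$, up to translation and scaling, from $O(\log(d/\epsilon))$ experiments.

Each experiment requires a new environment and a new demonstration, so their number is the natural measure of cost. The algorithm of [3] spends about $2\log_2 d$ experiments finding the best and worst states, which fix a unit of reward. It then spends about $\log_2(1/\epsilon)$ experiments measuring the other states in that unit. We ask how much of this cost is necessary.

Our first contribution is to show that four experiments suffice to fix a unit, however many states there are. The learner compares sums of reward differences with multiples of their average, and so finds two states whose rewards differ by a constant fraction of the full range. Each later experiment shrinks the error by a factor of $k$, the number of actions. The total is $\lceil\log_k(400/\epsilon)\rceil+4$. This is optimal to within an additive constant whenever $d\ge\log_k(1/\epsilon)$.

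Our second contribution is to determine the cost when the agent is only nearly optimal. Any fixed tolerance $\eta>0$ brings back a dependence on the number of states, of size $\log_2(\log d/\log(1/\eta))$. Neither randomization nor extra actions can remove it. We give an algorithm that pays this cost and the cost of measurement at the same time. The optimal number of experiments is therefore the larger of the two, to within an additive constant (Theorem 4).

Our third contribution concerns weaker experimenters. For an optimal agent, the same number of experiments suffices if every environment must be an arbitrarily small perturbation of a given Markov chain. As a consequence, one trajectory of length $d$ per experiment can replace observation of the whole policy.

**Most Closely Related Work.** To our knowledge, $O(\log(d/\epsilon))$ is the best published bound in the model of [3]. Amin, Jiang and Singh [2, Theorem 1] obtain $O(\log(1/\epsilon))$ in a model where the learner can add known rewards to the agent's own. Those rewards supply the unit that our learner has to find.

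For entropy-regularized agents, two suitable environments identify the reward [4, 17], but the learner there observes real-valued action probabilities. Kleine Büning et al. [10] prove that ideal environments for reward learning exist in cooperative games, and [11] studies environment design empirically. Villin et al. [21] give statistical transfer guarantees for adaptive selection from a finite set of dynamics with a regularized agent. None of these works determines the number of experiments needed in the model of [3].

Several of our tools come from parallel selection. With $d$ exact comparisons per round, finding a maximum takes $\Theta(\log\log d)$ rounds deterministically [20], and $O(1)$ expected rounds with randomization [16]. The latter result already suggests that a randomized learner could avoid the $\log d$ term against an exactly optimal agent. We avoid it deterministically by applying Dorfman's two-stage group testing [5] at all scales at once.

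Imprecise comparisons were studied by Ajtai et al. [1]. Gopi et al. [7] showed that selection from nearly linearly many such comparisons takes $\Theta(\log\log d)$ rounds. Our tournament uses Valiant's schedule [20], and our second lower bound is a randomized form of his independent-set adversary, close in spirit to [7]. Their lower bounds do not apply directly, because an environment can ask much more than a comparison.

## 2 Setting and Preliminaries

An environment $E=(S,A,P,\gamma)$ has states $S=\{1,\dots,d\}$, a set $A$ of $k$ actions, a stochastic matrix $P_a$ for each action, and a discount $\gamma\in(0,1)$. We assume $d\ge3$ and $k\ge2$. The learner chooses $P$, while $S$, $A$ and $\gamma$ are fixed. We write $H=1/(1-\gamma)$, $e_s$ for the $s$th unit vector, $\nu$ for the uniform distribution on $S$, and $\mathrm{sp}(v)=\max_s v(s)-\min_s v(s)$. Distributions are row vectors.

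The agent has an unknown non-constant reward $R\in\mathbb R^d$, collected on arrival at a state. Its optimal values satisfy
$$Q(s,a)=P_a(s,\cdot)V,\qquad V(s)=R(s)+\gamma\max_aQ(s,a).$$
A policy $\pi:S\to A$ is **$\eta$-optimal** if
$$Q(s,\pi(s))\ge\max_aQ(s,a)-\eta\,\mathrm{sp}(R)\quad\text{for all }s.$$

In an **experiment**, the learner selects an environment and observes an $\eta$-optimal policy. The learner knows $\eta$. The agent may choose among $\eta$-optimal policies in any way, possibly depending on the past. The case $\eta=0$ is the policy observation setting of [3]. Trajectories are treated in Section 5.

## 3 On Identification

Translating $R$, or scaling it by a positive number, does not change which policies are $\eta$-optimal. Following [3], we therefore aim to recover the canonical form
$$[R]=\big(R-\min_sR(s)\big)/\mathrm{sp}(R).$$
Constant vectors have canonical form $0$. In analyzing algorithms we assume $R=[R]$. Throughout, $0<\epsilon\le1/3$.

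**Definition 1.** A learner *$\epsilon$-identifies* $R$ if it outputs $\hat R$ with $\|[R]-[\hat R]\|_\infty\le\epsilon$. We denote by $N^*$ the least $N$ for which some learner, possibly randomized, uses at most $N$ experiments and $\epsilon$-identifies $R$ with probability at least $2/3$, for every $R$ and every $\eta$-optimal agent.

Our bounds involve the two quantities
$$L_\epsilon=\log_k\frac1\epsilon,\qquad L_\eta=\log_2\frac{\log d}{\log(1/\eta)}.$$
We begin by noting that it is enough to estimate $R$ in any unit, even one whose size is unknown.

**Lemma 1.** *If $R=[R]$ and $\|R-Y\|_\infty\le\xi<1/2$, then $Y$ is non-constant and $\|R-[Y]\|_\infty\le2\xi$.*

*Proof.* Let $y_0=\min_sY(s)$ and $y_1=\max_sY(s)$. Then $|y_0|\le\xi$ and $|y_1-1|\le\xi$, so $y_0<y_1$. With $p=[Y](s)$ we have $Y(s)-p=(1-p)y_0+p(y_1-1)$, which is at most $\xi$ in absolute value. The triangle inequality finishes the proof. ∎

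There are two obstacles to fast identification. The first is that an action carries at most $\log_2k$ bits. The proof is a standard packing argument, as in [12].

**Theorem 1.** *For every $\eta\ge0$, $N^*\ge(1-2/d)L_\epsilon-1$. More generally, suppose a learner sees at most $n$ of the agent's actions, in policies or along trajectories, and $\epsilon$-identifies every $R$ with probability at least $2/3$. Then*
$$n\ge(d-2)\log_k\frac1{2\epsilon}-\log_k2.$$

*Proof.* Let $G=\lceil1/(2\epsilon)\rceil\ge2$. Set $R(1)=0$ and $R(2)=1$, and draw the other coordinates independently and uniformly from $\{0,\frac1{G-1},\dots,1\}$. These $G^{d-2}$ rewards are canonical, and any two are more than $2\epsilon$ apart. Let the agent act optimally with a fixed rule for ties.

Fix the random seeds of the learner and of the transitions. The output is then determined by the observed actions, so it takes at most $k^n$ values. Each value is correct for at most one reward. Hence $k^n\ge\frac23G^{d-2}$, which gives the second claim. Taking $n=dN$ gives the first. ∎

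The second obstacle appears only when $\eta>0$. Suppose that one state is bad and all others are equally good. The agent may ignore the bad state wherever it has little effect on the return, and can use this freedom to conceal its location. The proof is in Appendix A.

**Theorem 2.** *For $0<\eta\le1/2$ and any number of actions,*
$$N^*\ge\log_2\frac{\log d}{\log(H/\eta)}-5.$$
*In particular, if also $\eta\le1-\gamma$, then $N^*\ge L_\eta-6$.*

Some upper limit on $\eta$ is needed for identification to be possible at all. The canonical rewards $e_2$ and $e_2+3\epsilon e_3$ are $3\epsilon$ apart. In every environment, the $Q$-values of the second exceed those of the first by between $0$ and $3\epsilon H$. If $\eta\ge3\epsilon H$, an optimal policy for the first is thus $\eta$-optimal for the second, and $N^*=\infty$.

## 4 Omnipotent Experimenter Setting

In this section the learner may choose any dynamics. We first turn an experiment into a batch of $d$ linear queries. We then give algorithms for optimal and nearly optimal agents.

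### 4.1 From Environments to Queries

At each state $s$ we would like to offer the agent a menu of lotteries $\mu_{s,a}$ over states. The agent judges lotteries by $V$ rather than $R$, so different menus interfere with one another. Mixing with a common distribution makes the interference small.

**Lemma 2.** *Let $0<\eta\le1/4$, $\delta=\sqrt\eta$ and $\tau=3\sqrt\eta$. If $P_a(s,\cdot)=(1-\delta)\nu+\delta\mu_{s,a}$, then every $\eta$-optimal policy satisfies*
$$\mu_{s,\pi(s)}R\ge\max_a\mu_{s,a}R-\tau\quad\text{for all }s.\tag{1}$$

*Proof.* Let $g(s)=\max_a\mu_{s,a}V$. By the Bellman equation, $V$ equals $R+\gamma\delta g$ plus a constant vector. Since $\mathrm{sp}(g)\le\mathrm{sp}(V)$ and $\delta\le1/2$, we get $\mathrm{sp}(V)\le2$. Now
$$Q(s,a)-Q(s,\pi(s))=\delta\,(\mu_{s,a}-\mu_{s,\pi(s)})(R+\gamma\delta g).$$
The left side is at most $\eta$, so $(\mu_{s,a}-\mu_{s,\pi(s)})R\le\eta/\delta+2\delta=\tau$. ∎

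Let $x_s=R(s)-R(1)$ and $z_s=|x_s|$. Then $0\le z_s\le1$ and $\max_sz_s\ge1/2$.

Our first experiment, the **sign experiment**, offers the lotteries $e_s$ and $e_1$ at each state $s$. (A menu with fewer than $k$ entries is padded by repetition.) Set $\sigma_s=1$ if $e_s$ is chosen and $\sigma_s=-1$ otherwise. By (1), $\sigma_sx_s\ge-\tau$, and hence
$$|\sigma_sx_s-z_s|=|x_s-\sigma_sz_s|\le2\tau.\tag{2}$$

Knowing the signs lets us ask about absolute values, as in the comparison queries of [9]. A **query** is a list of at most $k$ linear forms $f_a=\sum_sc_{a,s}z_s$ with known coefficients. Its **weight** is $\Lambda=\sum_s\bar c_s$, where $\bar c_s=\max_a|c_{a,s}|$. Put $\theta=6\tau$.

**Lemma 3.** *After the sign experiment, one experiment answers any $d$ queries. For a query of weight $\Lambda$, it returns an index $a$ with $f_a\ge\max_bf_b-\Lambda\theta$.*

*Proof.* Assign the queries to distinct states. For a query with $\Lambda>0$, offer
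$$\mu_a=\frac12e_1+\frac1{2\Lambda}\sum_s\big(\bar c_se_s+c_{a,s}\sigma_s(e_s-e_1)\big).$$
This vector is nonnegative and has mass one. Up to a term independent of $a$, $2\Lambda\,\mu_aR$ equals $\sum_sc_{a,s}\sigma_sx_s$, which is within $2\Lambda\tau$ of $f_a$ by (2). By (1), the chosen form is within $2\Lambda\tau+4\Lambda\tau$ of the largest. ∎

We call the two-form query $(f,f')$ a **test** of $f\ge f'$. It **passes** if $f$ is returned. Passing implies $f\ge f'-\Lambda\theta$, and failing implies $f\le f'+\Lambda\theta$.

### 4.2 Identification of an Optimal Agent

The algorithm first finds a state $w$ with $z_w$ within a constant factor of the maximum. It then measures every $z_s$ as a multiple of $z_w$.

We describe the first stage for an arbitrary block $B\subseteq S$ of $n$ states. Define the linear forms
$$Z=\sum_{s\in B}z_s,\qquad t_j=\frac{25^jZ}{2n}\quad\text{for }0\le j\le J=\lfloor\log_{25}n\rfloor.$$
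There are three rounds.

1. Test $z_s\ge t_0$ for each $s\in B$.
2. For each level $1\le j\le J$, partition $B$ into $\lceil n/5^j\rceil$ pools of at most $5^j$ states. For each pool, test whether the sum of its $z_s$ is at least $t_j$.
3. For each pool that passed at level $j$, test $z_s\ge t_j$ for each of its members.

The **representative** of $B$ is a state that passed an individual test (round 1 or 3) at the highest level. If there is no such state, or if round 3 would need more than $n$ tests, we stop and take any state of $B$. The procedure is cheap because few pools can exceed a large multiple of the average, so the costs of the levels decay geometrically.

**Lemma 4.** *Each round uses at most $n$ tests. If $z^*=\max_{s\in B}z_s\ge8n^2\theta$, then the representative $w$ satisfies $z_w\ge z^*/100$. Thus in all cases $z^*\le100z_w+8n^2\theta$.*

*Proof.* Round 2 uses at most $\sum_{j\ge1}2n/5^j=n/2$ tests, and the other rounds use at most $n$ by construction.

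Suppose $z^*\ge8n^2\theta$. Each test has weight at most $2n$, so its error is at most
$$2n\theta\le z^*/(4n)\le t_0/2.$$
A pool that passes at level $j$ therefore has sum at least $t_j/2$. The pools at that level are disjoint and $z\ge0$, so at most $2Z/t_j=4n/25^j$ of them pass. Round 3 thus needs at most $\sum_{j\ge1}4n/5^j=n$ tests, and is carried out.

Since $z^*\ge Z/n=2t_0$, there is a largest $j\le J$ with $z^*\ge2t_j$. We claim that $z^*<50t_j$. For $j<J$ this follows from maximality. For $j=J$ it follows from $z^*\le Z=2nt_0$ and $n<25^{J+1}$.

A state attaining $z^*$ passes its individual test at level $j$, its pool having passed if $j\ge1$. So $w$ passes at some level $j'\ge j$, and $z_w\ge t_{j'}/2\ge t_j/2>z^*/100$. ∎

The second stage is a $\kappa$-ary search. Its menu elicits a number through the upper envelope of a family of lines, as in the theory of scoring rules [18].

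**Lemma 5.** *Let $\kappa\ge2$ be an integer, $M>0$ and $\rho\ge\kappa(M+1)\theta$. Suppose $z_s\le Mz_w+\rho$. Then $T$ steps find $\alpha\in[0,M]$ with*
$$|z_s-\alpha z_w|\le M\kappa^{-T}+\rho.$$
*A step can be performed with $\kappa-1$ simultaneous tests or, if $\kappa\le k$, with one query.*

*Proof.* We maintain an interval $[\alpha,\alpha+h]\subseteq[0,M]$, initially $[0,M]$, with
$$\alpha z_w-\rho\le z_s\le(\alpha+h)z_w+\rho.$$
Let $\Delta_i=z_s-(\alpha+ih/\kappa)z_w$, so that $\Delta_0\ge-\rho$ and $\Delta_\kappa\le\rho$. To divide $h$ by $\kappa$, it suffices to find $a\in\{0,\dots,\kappa-1\}$ with $\Delta_a\ge-\rho$ and $\Delta_{a+1}\le\rho$.

Using tests, we test $\Delta_i\ge0$ for $1\le i<\kappa$. We take $a$ to be the largest passing index, or $0$ if none passes.

Using one query, we offer $f_a=\Delta_1+\dots+\Delta_a$ for $0\le a<\kappa$. The weight is at most $\kappa(M+1)$. Comparing the returned form with $f_{a-1}$ and $f_{a+1}$, where these exist, gives the two inequalities.

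The final bound follows from $z_w\le1$. ∎

**Theorem 3.** *Let $\eta=0$. For all $d$, $k$ and $\gamma$, a deterministic learner $\epsilon$-identifies every $R$ using $\lceil\log_k(400/\epsilon)\rceil+4$ experiments.*

*Proof.* An optimal policy is $\eta'$-optimal for every $\eta'>0$, so Lemma 2 provides (1) with $\tau>0$ as small as we wish. Choose it so that $\rho=\max\{8d^2,101k\}\,\theta\le\epsilon/8$.

Run the sign experiment, and find a representative $w$ of $B=S$ in three more experiments. Then apply Lemma 5 to all states in parallel, with $M=100$, $\kappa=k$ and $T=\lceil\log_k(400/\epsilon)\rceil$. Each step takes one experiment. Output $\hat R(s)=\sigma_s\alpha_s$, where $\alpha_s$ is the result for state $s$.

By (2),
$$|x_s-z_w\hat R(s)|\le2\tau+\epsilon/4+\rho\le\epsilon/2.$$
Apply Lemma 1 to $Y(s)=R(1)+z_w\hat R(s)$. Since $Y$ is non-constant, $z_w>0$. Hence $[\hat R]=[Y]$, which is within $\epsilon$ of $R$. ∎

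### 4.3 Identification of a Nearly Optimal Agent

When $\eta>0$, Lemma 4 is useful only for blocks whose size is a small power of $1/\eta$. We therefore measure each state against the representative of its own block. During the same experiments, a tournament finds a unit common to all blocks.

An ordinary tournament loses an amount of order $\theta$ in each round, and these losses add up without bound as $d$ grows. Ours also retests eliminated states against their current leader, which repairs the loss at no cost in rounds. The construction is in Appendix B.

**Lemma 6.** *Let $m\ge256$, let $b\le d$ be an integer, and let $U\subseteq S$ satisfy $2\le|U|\le2b/m$ and $z^*=\max_{s\in U}z_s\ge64\theta$. Then at most $\log_2\log_md+2$ rounds of at most $b$ tests find $u\in U$ with $z_u\ge z^*/4$.*

**Algorithm 1** (Concurrent search and selection). Set $m=\lceil256\,\eta^{-1/24}\rceil$.

1. Run the sign experiment.
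2. Partition $S$ into $\lceil d/m\rceil$ blocks of at most $m$ states, and find their set $W$ of representatives. Let $w(s)$ be the representative of the block containing $s$. In the same way, find the set $U$ of representatives of $\lceil d/m^2\rceil$ blocks of at most $m^2$ states.
3. Carry out the following two tasks in the same experiments.
   - For each $s\notin W$, obtain $\alpha_s$ from Lemma 5 applied to $(s,w(s))$. Use one query per step, $M=100$, $\kappa=\min\{k,m\}$ and $T=\lceil\log_\kappa(50000/\epsilon)\rceil$. For $s\in W$, set $\alpha_s=1$.
   - Use the remaining $b=|W|$ queries per experiment to find $u\in U$ by Lemma 6. If $|U|=1$, let $u$ be its element.
4. For each $w\in W$, obtain $\beta_w$ from Lemma 5 applied to $(w,u)$. Use tests, $M=800$, $\kappa=m$ and $T=8$. If $|W|=1$, instead reset $u$ to the element of $W$ and put $\beta_u=1$.
5. Output $\hat R(s)=\sigma_s\alpha_s\beta_{w(s)}$.

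We can now state the main theorem, which is proved in Appendix B.

**Theorem 4.** *There is an absolute constant $c_0>0$ with the following property. For all $d,k,\gamma$ and $0<\eta\le c_0\epsilon^3$, the deterministic Algorithm 1 $\epsilon$-identifies every $R$ using at most $\max\{L_\epsilon,L_\eta\}+40$ experiments. If also $\eta\le1-\gamma$ and $d\ge L_\epsilon$, then*
$$\max\{L_\epsilon,L_\eta\}-6\ \le\ N^*\ \le\ \max\{L_\epsilon,L_\eta\}+40.$$

Larger tolerances can be handled at the price of a constant factor when $k$ is fixed. The proof is in Appendix C.

**Theorem 5.** *If $d\ge4$ and $0<\eta\le\min\{c_0/1000,\ \epsilon H/16\}$, a deterministic learner $\epsilon$-identifies every $R$ using at most $\max\{L_\eta,0\}+3\log_2(1/\epsilon)+60$ experiments.*

Fix $k$ and $\gamma$, and let $d\ge4$. Theorems 1, 2 and 5 give $N^*=\Theta(\log(1/\epsilon)+\max\{L_\eta,0\})$ for all $\eta$ up to a constant multiple of $\epsilon$. As shown in Section 3, identification is impossible once $\eta$ reaches a larger constant multiple of $\epsilon$.

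## 5 Restricted Experimenter Setting

An experimenter may be unable to rebuild the dynamics. Suppose that the state evolves under a given stochastic matrix $P^0$, and that the learner can only make each action alter its transition probabilities slightly. The learner may also be unable to see a whole policy. For an optimal agent, neither restriction increases the bound of Theorem 3.

**Theorem 6.** *Let $\eta=0$ and $N=\lceil\log_k(400/\epsilon)\rceil+4$.*

*(a) For every stochastic matrix $P^0$ and every $\delta_0>0$, a deterministic learner $\epsilon$-identifies $R$ from $N$ environments in which each $P_a(s,\cdot)$ is within total variation distance $\delta_0$ of $P^0(s,\cdot)$.*

*(b) For every $\varphi>0$, a learner that may choose any dynamics $\epsilon$-identifies $R$ with probability at least $1-\varphi$ from $N$ trajectories. Each trajectory has $d$ state-action pairs and may start at any state.*

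*Proof.* The proof of Theorem 3 uses the environments only through (1), for a sufficiently small $\tau>0$. It is therefore enough to obtain (1) with the permitted dynamics. Given menus $\mu_{s,a}$, define the distributions
$$q_{s,a}=\frac1k\Big(\mu_{s,a}+\gamma\sum_{b\ne a}\mu_{s,b}P^0+(k-1)(1-\gamma)\nu\Big).$$
They satisfy $q_{s,a}-q_{s,b}=\frac1k(\mu_{s,a}-\mu_{s,b})(I-\gamma P^0)$.

Set $P_a(s,\cdot)=(1-\delta)P^0(s,\cdot)+\delta q_{s,a}$. The Bellman equation becomes
$$(I-\gamma P^0)V=R+\gamma\delta g,\qquad g(s)=\max_aq_{s,a}V-P^0(s,\cdot)V.$$
Since $0\le V\le H$, we have $\|g\|_\infty\le H$. Moreover,
$$Q(s,a)-Q(s,b)=\frac\delta k(\mu_{s,a}-\mu_{s,b})(R+\gamma\delta g).$$
An optimal policy thus satisfies (1) with $\tau=2\delta H$. Taking $\delta\in(0,\delta_0]$ small enough proves (a).

For (b), let $P^0$ be a deterministic cycle through $S$, and require also $\delta\le\varphi/(dN)$. With probability at least $1-\varphi$, every observed transition follows the cycle. Each trajectory then visits all states and reveals the whole policy. ∎

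Part (b) uses $d(L_\epsilon+O(1))$ observed actions in total. By Theorem 1, at least $(d-2)L_\epsilon-d$ are necessary, however they are divided among environments.

Algorithm 1 can also be run from trajectories. In the environments of Lemma 2, each transition reaches any given state with probability at least $1/(2d)$. If the algorithm uses $N$ experiments, then $\lceil2d\ln(dN/\varphi)\rceil$ transitions per experiment reveal all its policies with probability at least $1-\varphi$.

## 6 Conclusions

For an optimal agent, the number of experiments needed to identify a reward does not grow with the number of states. For a nearly optimal agent it grows doubly logarithmically, and Theorem 4 determines it to within an additive constant. We have not tried to optimize the constants, and $c_0$ is very small.

Two gaps remain. When $d<\log_k(1/\epsilon)$, the leading terms of our upper and lower bounds differ by the factor $1-2/d$. When $\eta$ lies between $c_0\epsilon^3$ and a constant multiple of $\epsilon$, we determine $N^*$ only up to a constant factor, for fixed $k$ and $\gamma$. The separate problem of selecting from an arbitrary list of environments, for which [3] gives a greedy guarantee, is not addressed here.

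## Appendix A. Proof of Theorem 2

Let $\lambda=H/\eta\ge2$. We use the rewards $R_i=-e_i$ for $i\in S$. They have span one, and their canonical forms are at mutual distance one, so a successful learner must determine $i$. We first show that no environment can force the agent to distinguish many pairs of them.

**Lemma 7.** *For every environment there is a graph on $S$ with at most $2d\lambda^2$ edges and the following property. For every independent set $I$, a single policy $\pi_I$ is $\eta$-optimal for all $R_i$ with $i\in I$.*

*Proof.* Fix an action $a_0$. The vector $\omega_{s,a}=P_a(s,\cdot)\sum_{t\ge0}(\gamma P_{a_0})^t$ is the discounted occupancy obtained by playing $a$ at $s$ and $a_0$ thereafter. It is nonnegative and has mass $H$. Hence the set
$$D(s,a)=\{i:\omega_{s,a}(i)>\eta\}$$
has at most $\lambda$ elements.

Under $R_i$, every $Q$-value is at most $0$, while $Q(s,a)\ge-\omega_{s,a}(i)$. So action $a$ is within $\eta$ of optimal at $s$ whenever $i\notin D(s,a)$.

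For each $s$ and each $i\in D(s,a_0)$, fix an action $a_{s,i}$ that is optimal at $s$ for $R_i$. Join $i$ to every other element of $D(s,a_0)\cup D(s,a_{s,i})$. This creates at most $2d\lambda^2$ edges.

Let $I$ be independent and fix $s$. If $I$ misses $D(s,a_0)$, set $\pi_I(s)=a_0$. Otherwise $I\cap D(s,a_0)$ is a single state $i$, and we set $\pi_I(s)=a_{s,i}$. This action is optimal for $R_i$, and no other element of $I$ lies in $D(s,a_{s,i})$. In both cases the action is within $\eta$ of optimal for every element of $I$. ∎

We use Turán's theorem [19] in the following form (see [6]): a graph with $r\ge1$ vertices and $\ell$ edges has an independent set of size at least $r^2/(r+2\ell)$. In the graph of Lemma 7, any $r$ vertices therefore contain an independent set of size at least $r^2/(5d\lambda^2)$.

*Proof of Theorem 2.* Set
$$C=320\lambda^2,\qquad q_t=C^{\,2^{t+1}-t-2},\qquad n_t=\lceil d/q_t\rceil.$$
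Then $q_0=1$ and $q_{t+1}=C^{t+1}q_t^2$.

Draw $i$ uniformly from $S$, and give the agent reward $R_i$. The agent maintains a set $I_t\ni i$ of size $n_t$, starting from $I_0=S$. Given environment $t+1$, it forms the graph of Lemma 7. By a fixed rule that does not depend on $i$, it removes independent sets of size $n_{t+1}$ from $I_t$ for as long as it can. If $i$ lies in a removed set, the agent calls that set $I_{t+1}$ and plays $\pi_{I_{t+1}}$. Otherwise it *gives up*, and plays optimally for $R_i$ from then on. This agent is $\eta$-optimal.

Fix the learner's random seed. As long as the agent has not given up, the first $t$ experiments are determined by $I_1,\dots,I_t$. A realizable sequence of these sets occurs exactly when $i\in I_t$. Conditionally on the sequence, $i$ is therefore uniform on $I_t$.

Suppose $r$ states of $I_t$ are left after the removals. Every independent set among them has size at most $n_{t+1}-1<d/q_{t+1}$. Hence
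$$r^2\le\frac{5d^2\lambda^2}{q_{t+1}}\le\frac{5\lambda^2n_t^2}{C^{t+1}}\le\frac{n_t^2}{64\cdot4^t}.$$
The agent gives up at experiment $t+1$ with conditional probability $r/n_t\le2^{-t-3}$. The probability that it ever gives up is at most $1/4$.

A learner using $N$ experiments thus succeeds with probability at most $1/4+1/n_N$. This holds for each seed, and so also on average over seeds. Success probability $2/3$ requires $n_N\le2$, which gives $d\le2q_N\le C^{2^{N+1}}$. Since $C\le\lambda^{11}$,
$$N\ge\log_2\frac{\log d}{\log\lambda}-1-\log_211\ge\log_2\frac{\log d}{\log\lambda}-5.$$
If $\eta\le1-\gamma$, then $\lambda\le\eta^{-2}$, which gives the second claim. ∎

## Appendix B. Proof of Algorithm 1's Performance

We first construct the tournament. We use Landau's observation [13] (see [14]) that in any orientation of a complete graph, a vertex of maximum out-degree reaches every other vertex by a directed path of length at most two.

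*Proof of Lemma 6.* Fix $s^*\in U$ with $z_{s^*}=z^*$. We maintain a partition of $U$ into groups, each with a leader, starting from singletons. The invariant is that the group containing $s^*$ has a leader $v$ with $z_v\ge z^*/4$.

Suppose $n_j\ge2$ groups remain after $j$ rounds. Let $p=\lfloor b/(4n_j)\rfloor+1$, and arrange the groups into $\lceil n_j/p\rceil$ leagues of at most $p$ groups. Perform the following tests in one round.

- For each $s\in U$, with leader $v$, test $z_s\ge2z_v$.
- For each unordered pair of leaders $v,v'$ in the same league, and all $c,c'\in\{1,2\}$, test $cz_v\ge c'z_{v'}$.

There are at most $|U|+2n_j(p-1)\le b$ tests. Each has error at most $\zeta=4\theta\le z^*/16$.

We assign each group a *nominee* and a *score*. Let $v$ be its leader. If some member passed its test against $2z_v$, one such member is the nominee and the score is $2z_v$. Otherwise the nominee is $v$ and the score is $z_v$. In both cases the nominee's $z$-value is at least the score minus $\zeta$.

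The group containing $s^*$ has score at least $z^*/2-\zeta$. In the first case this follows from the invariant. In the second case $s^*$ failed its test, so $z^*\le2z_v+\zeta$.

For any two groups in a league, one of the four tests between their leaders compared their scores. Orient each pair from the winner of that test to the loser. Merge each league into one group, led by the nominee of a group of maximum out-degree. In the league containing $s^*$, that group has score at least $z^*/2-3\zeta$. Its nominee has $z$-value at least $z^*/2-4\zeta\ge z^*/4$, so the invariant is preserved. When one group remains, we return its leader.

It remains to count rounds. If $n_{j+1}\ge2$, then $n_{j+1}\le2n_j/p\le8n_j^2/b$. Writing $r_j=8n_j/b$, this says $r_{j+1}\le r_j^2$. Also $r_0\le16/m\le m^{-1/2}$. Round $j+1$ takes place only if $n_j\ge2$, and then
$$1/d\le r_j\le m^{-2^{j-1}}.$$
This forces $j+1\le\log_2\log_md+2$. ∎

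*Proof of Theorem 4.* We have $m\le512\,\eta^{-1/24}$ and $\theta=18\sqrt\eta$. Therefore
$$8m^4\theta\le144\cdot2^{36}\eta^{1/3}\le144\cdot2^{36}c_0^{1/3}\epsilon.$$
Choose $c_0\le1$ so that the right side is at most $\epsilon/500$. We also have $m^8\ge256^8/\epsilon$.

Put $\rho=8m^2\theta\le\epsilon/500$. Since $m\ge256$, we have $\rho\ge801m\theta$. Thus $\rho$ meets the requirement of Lemma 5 in both steps 3 and 4.

*Accuracy.* Lemma 4 gives $z_s\le100z_{w(s)}+\rho$ for every $s$. By Lemma 5,
$$|z_s-\alpha_sz_{w(s)}|\le\epsilon/250,\qquad0\le\alpha_s\le100.\tag{3}$$

Some block of the second partition has maximum at least $1/2\ge8m^4\theta$. Hence $\max_{s\in U}z_s\ge1/200\ge64\theta$. If $|U|\ge2$, then $d>m^2$ and $|U|\le2d/m^2\le2|W|/m$, so Lemma 6 applies. In all cases step 3 produces $u$ with $z_u\ge1/800$.

It follows that $z_w\le800z_u$ for every $w\in W$. Since $800m^{-8}\le\epsilon/500$, step 4 gives
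$$|z_w-\beta_wz_u|\le\epsilon/250.\tag{4}$$
When $|W|=1$, (4) holds trivially for the reset $u$. Combining (2), (3) and (4),
$$|x_s-z_u\hat R(s)|\le2\tau+101\epsilon/250\le\epsilon/2.$$
Lemma 1, applied to $Y(s)=R(1)+z_u\hat R(s)$, shows that $z_u>0$ and $\|R-[\hat R]\|_\infty\le\epsilon$.

*Number of experiments.* Step 1 takes one experiment. Step 2 takes six, since the blocks of a partition together need at most $d$ tests per round.

In step 3, the searches use $d-|W|$ queries per experiment and the tournament uses at most $|W|$, so they can run together. The searches take at most $L_\epsilon+17$ steps if $\kappa=k$, and at most $8$ steps if $\kappa=m$. Since $\log m\ge\frac1{24}\log(1/\eta)$, the tournament, if it is run, takes at most $L_\eta+\log_224+2\le L_\eta+7$ rounds.

Step 4 uses experiments only if $d>m$. Each of its eight search steps then needs $|W|(m-1)\le2d$ tests, so it takes at most 16 experiments. The total is at most $\max\{L_\epsilon,L_\eta\}+40$.

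*Lower bound.* If $d\ge L_\epsilon$, Theorem 1 gives $N^*\ge L_\epsilon-3$. If $\eta\le1-\gamma$, Theorem 2 gives $N^*\ge L_\eta-6$. ∎

## Appendix C. Proof of Theorem 5

Run Algorithm 1 with accuracy $1/10$, which is allowed because $\eta\le c_0/1000$. This takes at most $\max\{L_\eta,0\}+44$ experiments. A maximizer $s_+$ and a minimizer $s_-$ of the output satisfy $R(s_+)\ge0.9$ and $R(s_-)\le0.1$.

Let $\Gamma=R(s_+)-R(s_-)\in[0.8,1]$. Every state has $R(s)=R(s_-)+\Gamma t_s$ for some $t_s\in[-1,2]$. We locate $t_s$ by bisection, using gambles over absorbing states as in [3, 8].

For $s\notin\{s_-,s_+\}$ and $t\in[-1,2]$, the vector
$$\ell=e_s-(1-t)e_{s_-}-te_{s_+}$$
has sum zero, and its positive part has mass at most $2$. Hence $\ell=2(\mu-\mu')$ for distributions $\mu,\mu'$ on $\{s,s_-,s_+\}$. Make these three states absorbing, and offer the transitions $\mu$ and $\mu'$ at a fourth state. The two $Q$-values differ by $H\ell R/2$. The agent's choice therefore reveals the sign of $\ell R=\Gamma(t_s-t)$, unless $|\ell R|\le2\eta/H\le\epsilon/8$.

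As in Lemma 5, bisection maintains an interval $[\alpha,\alpha+h]$ with
$$\Gamma\alpha-\epsilon/8\le\Gamma t_s\le\Gamma(\alpha+h)+\epsilon/8.$$
After $\lceil\log_2(12/\epsilon)\rceil$ steps we have $h\le\epsilon/4$. The left endpoint $\alpha_s$ then satisfies $|R(s)-R(s_-)-\Gamma\alpha_s|\le\epsilon/2$. Set $\alpha_{s_-}=0$ and $\alpha_{s_+}=1$. By Lemma 1, the output $\hat R(s)=\alpha_s$ $\epsilon$-identifies $R$.

One experiment can test $\lfloor(d-2)/2\rfloor$ states, giving each its own untested state outside $\{s_-,s_+\}$ at which the choice is offered. For $d\ge4$ this is at least $(d-2)/3$, so three experiments advance every bisection by one step. The total is at most
$$\max\{L_\eta,0\}+44+3\lceil\log_2(12/\epsilon)\rceil\le\max\{L_\eta,0\}+3\log_2(1/\epsilon)+60.\qquad∎$$
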